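# Limits on learning drift, diffusion, and causal structure from temporal snapshots in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal marginals generically identify a time-homogeneous stochastic differential equation (SDE), even when the drift is nonlinear. We show that in high dimension this identifiability is statistically out of reach unless the model class is restricted. Take any SDE on $\mathbb R^d$ with well-conditioned additive noise and analytic Lipschitz drift. Take any $K$ populations that satisfy mild moment bounds and have evolved for unit time before observation begins. We construct smooth time-homogeneous competitors whose marginals stay within relative entropy $\epsilon$ of the true ones throughout the observation window. Their mean circulation and mean diffusion differ from the truth by prescribed bounded matrices, up to a nuclear-norm error $O(K\sqrt{d\log(1/\epsilon)})$, and their coefficients differ by at most a polynomial in $d$. Hence, for $K\le c\sqrt{d/\log d}$, estimating either quantity takes $\exp(\Omega(d/K^2))$ cells, although polynomially many trajectories suffice. For circulation, the exponent $d/K^2$ in the distance between marginals is optimal. For linear SDEs with a well-conditioned Gaussian initial law, we also show that every causal ordering fits the data. Each ordering has a time-homogeneous competitor that $n$ cells cannot distinguish from the truth, and whose Jacobian respects that ordering up to total squared weight $\operatorname{polylog}(nd)$.

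## 1 Introduction

Single-cell sequencing destroys the cells that it measures, so a time course reveals only the temporal marginals of the underlying process. If the dynamics may depend on time, many processes share these marginals. The hope behind recent identifiability theory is that time-homogeneity removes the ambiguity, because one drift and one diffusion must explain every snapshot.

Guan et al. [GJR+26] confirmed this for linear SDEs. They asked what happens for nonlinear drift, which initial distributions are most informative, and how much data is needed. This work addresses these questions when the number of variables $d$ is large, as it is for gene regulatory networks. We find that time-homogeneity then removes very little of the ambiguity. A whole time course, observed with $n$ cells, constrains only $O(\sqrt{d\log n})$ of the $d$ directions at a typical point.

### 1.1 Background and related work

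**Identifiability from temporal marginals.** Rotational drift is invisible at stationarity [WWT+18]. Gradient drift is identified from marginals when the diffusion is known [HGJ16, LZKS24]. Out of equilibrium, it is identified jointly with a constant diffusivity [GJL+26]. Linear additive noise SDEs are identified unless the initial law has a generalized rotational symmetry, and generically even then [GJR+26]. Most recently, Yu and Li [YL26] proved that every sufficiently smooth elliptic SDE is identified by a comeager set of initial densities. They left open whether this recovery is robust to sampling.

**Statistical limits.** The closest work is by Nguyen and Malysheva [NM26]. For known diffusion, they describe the invisible drifts through the pointwise span of score differences, and they exhibit invisible fields when there are few Gaussian snapshots. They also obtain a conditional polynomial rate for a linearized experiment in fixed dimension. We too work with the span of the scores. Our new ingredient is that this span has small *numerical* dimension even for a continuum of snapshots. The resulting bounds concern the actual sampling experiment. They hold at every SDE satisfying our assumptions, and for quantities that trajectories estimate easily, so they are not the usual curse of dimensionality in function estimation.

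**Tools.** The modifications (2) below are the form used to design samplers in [MCF15]. The estimate in Proposition 1 adapts the sector computation of [LP95], and Lemma 2 uses the shift coupling of [Wan14]. Lemmas 3 and 4 borrow ideas from the theory of polynomial threshold functions: control of derivative ratios [KM22] and iterative regularization [DS14]. Using a large system as a clock that simulates time-dependent control has an analogue in quantum thermodynamics [WSO19].

### 1.2 Our contributions

1. In Section 4.1, we prove an exponential lower bound under assumptions (A1) and (A2) of Section 2.
   - (a) We can change the circulation and the diffusion in all but $O(K\sqrt{d\log(1/\epsilon)})$ directions, while moving every marginal by at most $\epsilon$ (Theorem 1).
   - (b) For $K\le c\sqrt{d/\log d}$, no sampling schedule estimates these quantities with fewer than $\exp(cd/K^2)$ cells (Corollary 1).
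2. In Section 4.2, we treat linear SDEs with a well-conditioned Gaussian initial law.
   - (a) Every sufficiently regular time-dependent linear explanation of the data has a time-homogeneous imitation. The mean squared error in the drift, its Jacobian and the diffusion is polylogarithmic in total (Theorem 2).
   - (b) Every causal ordering of the variables is compatible with the data (Corollary 2).
3. In Section 5, we construct an SDE and initial distributions for which the exponent $d/K^2$ in Theorem 1 is attained (Proposition 2).

## 2 Mathematical setup

Let $d\ge2$, and fix $\Lambda\ge1$ and $T>0$. Constants $c,C$ depend only on $\Lambda$ and $T$, and may change between lines. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_1$ for the $L^1$ or total variation norm. The true system is

$$dX_t=b(X_t)\,dt+G\,dW_t,\qquad H=GG^\top. \tag{1}$$

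**(A1)** We have $\Lambda^{-1}I\preceq H\preceq\Lambda I$. The drift extends holomorphically to $\{|\operatorname{Im}x|<1/\Lambda\}$, where $\|\nabla b\|\le\Lambda$.

**(A2)** Each of $K$ populations starts at time $-1$ from a law with $\mathbb E\,e^{|b(X_{-1})|^2/\Lambda}\le e^d$ and $\mathbb E|X_{-1}|^4\le\Lambda d^\Lambda$.

Assumption (A1) covers affine drifts and networks $Ax+B_1\tanh(B_2x+w)$ with bounded operator norms. Assumption (A2) says that the speed per coordinate is bounded on average. If $|b(0)|=O(\sqrt d)$, it holds for every law on a ball of radius $O(\sqrt d)$.

The populations are observed on $[0,T]$. We suppress the population index, and write $p_t$ for the marginal density, $s_t=\nabla\log p_t$ for its score, and $\mathbb E_t$ for expectation under $p_t$. The symbol $\bar{\mathbb E}$ averages over $t\in[0,T]$ and over populations. By Gronwall's inequality, $\mathbb E_t|X|^4\le Cd^C$.

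**Competitors.** A competitor is a time-homogeneous SDE with drift $b'$ and diffusion matrix $H'(x)$, started at time $0$ from the same densities $p_0$. Primes denote its marginals and other quantities. We call it *$\epsilon$-close* if $\mathrm{KL}(p_t\|p'_t)\le\epsilon$ for all $t\in[0,T]$ and all populations.

An experiment with $n$ cells draws $n$ fresh samples, and may choose the time and population of each adaptively. By the chain rule and Pinsker's inequality, if $\epsilon\le1/(50n)$, its laws under the two SDEs are within total variation distance $0.1$. We also use the Hellinger bound

$$|\mathbb E_pf-\mathbb E_{p'}f|^2\le 2\,\mathrm{KL}(p\|p')\,\big(\mathbb E_p|f|^2+\mathbb E_{p'}|f|^2\big). \tag{H}$$

Call a matrix $J$ *admissible* if $J+J^\top\succeq-\frac1{2\Lambda}I$. Admissible matrices form a convex set that contains the skew-symmetric matrices. This set is preserved by $J\mapsto\Pi J\Pi$ whenever $0\preceq\Pi\preceq I$. A matrix field $F$ with admissible values defines the competitor

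$$b'=b+\operatorname{div}F,\qquad H'=H+F+F^\top\succeq\tfrac1{2\Lambda}I,\qquad(\operatorname{div}F)_i=\sum_j\partial_jF_{ij}. \tag{2}$$

If $F$ is skew-symmetric, then $H'=H$ and $b'-b$ is divergence-free.

**Targets.** The *circulation* and *mean diffusion* are

$$\Omega=\tfrac12\bar{\mathbb E}\big[b(X)X^\top-Xb(X)^\top\big],\qquad \bar H=\bar{\mathbb E}\,H(X).$$

The entry $\Omega_{ij}$ is the mean rate at which $(X^{(j)},X^{(i)})$ sweeps out signed area, so its sign records which variable leads. For $b(x)=Ax$ and identity second moments, $\Omega=(A-A^\top)/2$. Both targets are means of path functionals, namely signed area and quadratic variation. These have variance polynomial in $d$ under all SDEs in Theorem 1, so polynomially many trajectories estimate them.

## 3 Examples of non-identifiability

Let $dX_t=dW_t$ and $X_0\sim\mathcal N(0,I)$, so that $p_t=\mathcal N(0,(1+t)I)$.

**Pair 1: A time-dependent twin.** The SDE

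$$dY_t=-\frac{Y_t}{2(1+t)}\,dt+\sqrt2\,dW_t$$

has the same marginals and twice the diffusion. Time-homogeneity is meant to exclude it.

**Pair 2: A time-homogeneous twin.** Taking $F=\frac12(I-xx^\top/|x|^2)$ in (2) gives

$$dY_t=-\frac{(d-1)Y_t}{2|Y_t|^2}\,dt+\Big(2I-\frac{Y_tY_t^\top}{|Y_t|^2}\Big)^{1/2}dW_t.$$

Here $|Y_t|$ is a $d$-dimensional Bessel process and the law is rotationally invariant, so the marginals are again $p_t$. The state tells the time, since $|Y_t|^2/d=1+t+O(d^{-1/2})$ with high probability. Thus Pair 2 imitates Pair 1, giving up only the direction that contains the scores. The next section shows that no symmetry is needed for this.

## 4 Limits of system identification from temporal marginals

We first show that a modification is nearly invisible if it nearly annihilates the scores.

**Lemma 1.** *Let $F$ be smooth and bounded, with admissible values, and let $\operatorname{div}F$ grow at most linearly. Then the competitor (2) satisfies*

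$$\sup_{t\le T}\mathrm{KL}(p_t\|p'_t)\le\Lambda\int_0^T\mathbb E_t|Fs_t|^2\,dt.$$

*Proof.* The competitor is well posed, and its Fokker–Planck operator is $L'^*p=L^*p+\operatorname{div}(F\nabla p)$. Hence

$$\partial_tp_t=L'^*p_t-\operatorname{div}(p_tFs_t). \tag{3}$$

We may assume that the right side of the claim is finite. The superposition principle [Tre16, Theorem 2.5] states that a probability solution of a Fokker–Planck equation with integrable coefficients is the marginal flow of a weak solution of the corresponding SDE. So there is a process with marginals $p_t$, drift $b'+Fs_t$ and diffusion $H'$.

Apply Girsanov's theorem, stopped when $\int|Fs_t|^2dt$ reaches a given level, and let the level tend to infinity. The relative entropy of this process with respect to the competitor is at most $\frac12\int_0^T\mathbb E_t|H'^{-1/2}Fs_t|^2dt$. Now pass to marginals. ∎

### 4.1 Drift and diffusion

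The key fact is that every time course has low numerical rank. Let $\tau_k$ be the Chebyshev polynomials on $[0,T]$, so that $|\tau_k|\le1$. Suppose that a function is holomorphic and bounded by $M$ inside the Bernstein ellipse of parameter $\varrho$. Then the first $R$ terms of its Chebyshev series approximate it to within

$$2M\varrho^{1-R}/(\varrho-1) \tag{4}$$

on $[0,T]$ [Tre13, Theorem 8.2]. Put $h=1/3$, and let $P_h^*$ evolve measures by (1) for time $h$.

**Proposition 1.** *Assume (A1) and (A2), and let $\log d\le\ell\le d$. For each population there are $R\le C\sqrt{d\ell}$ signed measures $q_k$, with $\|q_k\|_1\le2$, such that*

$$\sup_{t\in[0,T]}\Big\|p_{t-h}-\sum_{k<R}\tau_k(t)q_k\Big\|_1\le Ce^{-\ell}.$$

*Proof.* A linear change of variables reduces us to $H=I$.

*Step 1: Truncation.* Gronwall's inequality gives $\sup_t|b(X_t)|\le C(|b(X_{-1})|+\sup_t|W_t-W_{-1}|)$. By (A2) and Doob's inequality, this exceeds $\beta\sqrt d$ with probability at most $e^{-d}$, for a suitable constant $\beta$. Let $\tilde b$ be the projection of $b$ onto the ball of radius $\beta\sqrt d$. Its marginals satisfy $\|\tilde p_t-p_t\|_1\le2e^{-d}$, so it suffices to approximate $\tilde p_{t-h}$. Write $\tilde L=\frac12\Delta+\tilde b\cdot\nabla$.

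*Step 2: A reference density.* Let $k(x)=Z^{-1}\exp(-\sqrt d\sqrt{1+|x|^2})$ be a probability density. Then $Z\le\int e^{-\sqrt d|x|}dx\le C^d$. Let $\mu$ be the convolution of $k$ with the law of $X_{-1}$, so that $|\nabla\log\mu|\le\sqrt d$. We claim that $\tilde p:=\tilde p_{-2/3}$ satisfies

$$\int\tilde p^{\,2}/\mu\le e^{Cd}. \tag{5}$$

Since $(p,\mu)\mapsto p^2/\mu$ is convex, we may assume that $X_{-1}$ is a point. Let $g$ be the density of $\mathcal N(0,hI)$. Girsanov's theorem and Jensen's inequality bound the integral by $e^{h\beta^2d}\sup(g/k)$, which is at most $e^{Cd}$.

*Step 3: Complex times.* Let $m=4\lceil d/\ell\rceil$. The operator $\tilde L$ is a bounded first-order perturbation of $\frac12\Delta$. It therefore generates an analytic semigroup of angle $\pi/2$ on $L^m(\mathbb R^d)$, with domain $W^{2,m}$. For $f\in C_c^\infty$ and $|\theta|\le m^{-1/2}$, put $u=e^{\sigma(1+i\theta)\tilde L}f$. Write

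$$\tilde L=\tfrac1{2\mu}\operatorname{div}(\mu\nabla\,\cdot\,)+w\cdot\nabla,\qquad w=\tilde b-\tfrac12\nabla\log\mu,\qquad|w|\le C\sqrt d.$$

Let $\xi+i\eta=\bar u\nabla u/|u|$, with value $0$ where $u=0$. Integration by parts gives

$$\frac1m\frac d{d\sigma}\int|u|^m\mu=\int|u|^{m-2}\Big\{-\tfrac12\big[(m-1)|\xi|^2+|\eta|^2-\theta(m-2)\,\xi\cdot\eta\big]+|u|\,w\cdot(\xi-\theta\eta)\Big\}\mu.$$

Since $|\theta|(m-2)\le\sqrt{m-1}$, the square bracket is at least $\frac12[(m-1)|\xi|^2+|\eta|^2]$. Maximizing over $\xi$ and $\eta$ bounds the braces by

$$|u|^2|w|^2\Big(\frac1{m-1}+\theta^2\Big)\le\frac{Cd}m|u|^2.$$

Hence $\|u\|_{L^m(\mu)}\le e^{C\sigma d/m}\|f\|_\infty$.

*Step 4: Approximation.* Let $m'=m/(m-1)$. By Jensen's inequality and (5),

$$\|\tilde p/\mu\|_{L^{m'}(\mu)}\le\Big(\int\tilde p^{\,2}/\mu\Big)^{1/m}\le e^{Cd/m}.$$

By Hölder's inequality, the function

$$t\mapsto\int f\,\tilde p_{t-h}=\int\big(e^{(t+h)\tilde L}f\big)\,\tilde p$$

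is holomorphic and bounded by $e^{C\ell}\|f\|_\infty$ inside the ellipse with $\varrho=1+c/\sqrt m$. Let $q_k$ be the Chebyshev coefficients of the measure-valued map $t\mapsto\tilde p_{t-h}$. Apply (4) with $R=\lceil C\ell\sqrt m\rceil$, and take the supremum over $\|f\|_\infty\le1$. ∎

We can now state the main theorem.

**Theorem 1.** *There is an absolute constant $N$ with the following property. Assume (A1) and (A2), let $0<\epsilon\le1/d$, and put*

$$r=CK\sqrt{d\log(1/\epsilon)}.$$

*To every admissible $J$ with $\|J\|\le d$ we can associate a competitor of the form (2), with $H'=H$ if $J$ is skew-symmetric, such that:*

*a. The competitor is $\epsilon$-close.*

*b. The differences $b'-b$ and $H'-H$ are smooth and compactly supported. They and their first derivatives are bounded by $Cd^N$.*

*c. The targets are shifted as prescribed by $J$:*

$$\big\|\Omega'-\Omega-\tfrac12(J^\top-J)\big\|_*+\big\|\bar H'-H-(J+J^\top)\big\|_*\le r\|J\|.$$

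*d. There is a set of at most $r$ variables such that, for any distinct $i,j$ outside it and either sign, some skew-symmetric $J$ gives $\pm(\Omega'_{ij}-\Omega_{ij})\ge d/2$.*

*Proof.* Let $\ell=B\log(1/\epsilon)$, with $B$ a large constant, and take $R$ from Proposition 1. If $\ell>d$ or $KR>d$, then $r\ge3d$ and $F=0$ works. So assume otherwise.

Let $S(x)$ be the matrix whose columns are the $KR$ fields $\nabla P_h^*q_k$ from all populations. By Lemma 2(a) in the Appendix, $\|\nabla P_h^*q\|_1\le C\sqrt d\,\|q\|_1$ for every signed measure $q$. Thus each population has a vector $a(t)$, with $|a(t)|\le\sqrt d$, such that

$$\|\nabla p_t-Sa(t)\|_1\le C\sqrt d\,e^{-\ell}. \tag{6}$$

Fix a ball $\mathcal B$ of radius $Cd^C$ with $p_t(\mathcal B^c)\le1/(2d)$ for all times and populations. Its $1$-neighborhood has volume at most $e^{Cd^2}$. Put

$$\Pi_0=(I+SS^\top/\alpha^2)^{-1},\qquad\alpha=e^{-C_1d^2}.$$

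Then $0\preceq\Pi_0\preceq I$, $\operatorname{rank}(I-\Pi_0)\le KR$, and $\|\Pi_0S\|\le\alpha/2$.

By Lemma 2(b), we may apply Lemma 3 to $S/\alpha$. It gives a cutoff $\chi$, supported within distance $1$ of $\mathcal B$, with $p_t(\chi\ne1)\le1/d$. Moreover, the first two derivatives of $\Pi=\chi\Pi_0$ are bounded by $Cd^{N_0}$, with $N_0$ absolute. In particular,

$$\mathbb E_t\operatorname{Tr}(I-\Pi)\le r_0:=KR+1. \tag{7}$$

If $C_1$ is large, then (6) and the volume bound give $\mathbb E_t|\Pi s_t|=\int|\Pi\nabla p_t|\le C\sqrt d\,e^{-\ell}$. By Hölder's inequality and Lemma 2(a),

$$\mathbb E_t|\Pi s_t|^2\le\big(\mathbb E_t|\Pi s_t|\big)^{2/3}\big(\mathbb E_t|s_t|^4\big)^{1/3}\le Cd\,e^{-2\ell/3}\le\epsilon^{B/2}. \tag{8}$$

Take $F=\Pi J\Pi$. Claim b follows from the derivative bounds. Lemma 1 gives $\mathrm{KL}(p_t\|p'_t)\le C\|J\|^2\epsilon^{B/2}$, which proves claim a when $B$ is large.

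Next, integration by parts gives

$$\mathbb E_t[(\operatorname{div}F)X^\top]=-\mathbb E_tF-\mathbb E_t[Fs_tX^\top].$$

By claim b, the fourth moments of $X$ and $b'(X)$ are at most $Cd^C$ under both SDEs. So (H) and (8) yield

$$\Omega'=\Omega+\tfrac12\bar{\mathbb E}(F^\top-F)+\mathcal E_1,\qquad\bar H'=H+\bar{\mathbb E}(F+F^\top)+\mathcal E_2,$$

where $\|\mathcal E_i\|_*\le Cd^C\|J\|\epsilon^{B/4}$. For large $B$ this is at most $\|J\|/4$. Since $\|F-J\|_*\le2\|J\|\operatorname{Tr}(I-\Pi)$, claim c follows from (7), provided that $r\ge8r_0$.

Finally, let $Q=I-\Pi$. By (7), at most $8r_0$ indices satisfy $\bar{\mathbb E}Q_{ii}>1/8$. For any other $i\ne j$, take $J=\mp d\,(e_ie_j^\top-e_je_i^\top)$. Since $Q\succeq0$,

$$\mp F_{ij}=d\,(\Pi_{ii}\Pi_{jj}-\Pi_{ij}^2)\ge d\,(1-Q_{ii}-Q_{jj}).$$

Therefore $\pm(\Omega'_{ij}-\Omega_{ij})\ge3d/4-d/4$, which proves claim d. ∎

**Corollary 1.** *Assume (A1) and (A2), and let $d\le n\le\exp(cd/K^2)$. There is a competitor as in Theorem 1, with $H'=H$, such that no estimator using $n$ cells recovers the circulation with nuclear-norm error below $d/8$, with probability above $0.55$, under both SDEs. The same holds for the mean diffusion, with another competitor from Theorem 1.*

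*Proof.* Take $\epsilon=1/(50n)$, so that $r\le d/4$. For the circulation, choose a skew-symmetric $J$ with $\|J\|=1$ and $\|J\|_*\ge d-1$. For the diffusion, choose $J=I/2$. In each case the two targets differ by at least $d/4$, while the two laws of the data are within total variation distance $0.1$. ∎

The estimator may know the initial distributions and both candidate SDEs. By claim d, the snapshots also fail to decide which of two variables leads, for all pairs with $|\Omega_{ij}|<d/2$ outside a set of $O(K\sqrt{d\log n})$ variables.

### 4.2 Causal graph

The competitors in Theorem 1 may vary rapidly in space. For linear systems, we can construct competitors that are almost linear, which lets us control their causal graphs. In this subsection $K=1$, and we replace (A1) and (A2) by the following assumption.

**(G)** We have $b(x)=Ax$ with $\|A\|\le\Lambda$, and $p_0=\mathcal N(m_0,\Sigma_0)$ with $|m_0|\le\Lambda\sqrt d$. The eigenvalues of $H$ and $\Sigma_0$ lie in $[\Lambda^{-1},\Lambda]$.

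Then $p_t=\mathcal N(m_t,\Sigma_t)$, with $cI\preceq\Sigma_t\preceq CI$ and $|m_t|\le C\sqrt d$. Put $\Delta(t,t')=|\Sigma_t-\Sigma_{t'}|+|m_t-m_{t'}|$. For admissible matrices $J_t$, consider the time-dependent affine SDE with

$$b_t(x)=Ax+J_ts_t(x),\qquad\nabla b_t=A-J_t\Sigma_t^{-1},\qquad H_t=H+J_t+J_t^\top.$$

By the computation in (3), its marginals are exactly $p_t$.

**Theorem 2.** *Assume (G). Let $M\ge1$, and let $J_t$ be admissible matrices with $\|J_t\|\le M$ and $|J_t-J_{t'}|\le M\Delta(t,t')$. For $0<\epsilon\le\min(1/d,1/M)$, there is a smooth $\epsilon$-close competitor of the form (2) such that, for all $t\in[0,T]$,*

$$\mathbb E_t\Big[|b'-b_t|^2+|\nabla b'-\nabla b_t|^2+|H'-H_t|^2\Big]\le CM^2\big(\log^3(1/\epsilon)+\log^6d\big).$$

*If every $J_t$ is skew-symmetric, then $H'=H$.*

The left side sums over all entries, while each of $|b_t-b|^2$, $|\nabla b_t-A|^2$ and $|H_t-H|^2$ can be of order $d$.

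*Proof.* Let $\ell=B\log(1/\epsilon)$ and $\mathcal L=\ell^{3/2}+\log^3d$. Take $\Pi$ from Lemma 4 and $\hat J$ from Lemma 5, and set $F=\Pi\hat J\Pi$. This field satisfies the hypotheses of Lemma 1, and it is skew-symmetric if every $J_t$ is. The product rule gives

$$\begin{aligned}
|F-J_t|&\le|\hat J-J_t|+2M|I-\Pi|,\\
|\nabla F|&\le|\nabla\hat J|+2M|\nabla\Pi|,\\
|\nabla^2F|&\le|\nabla^2\hat J|+4|\nabla\Pi||\nabla\hat J|+2M|\nabla^2\Pi|+2M|\nabla\Pi|^2.
\end{aligned}$$

All norms below are taken with respect to $p_t$. Since $\ell^{1/2}\log^2d\le\mathcal L$, the two lemmas give

$$\|F-J_t\|_{W^{2,4}}\le CM\mathcal L. \tag{9}$$

This proves the bound on $H'-H_t$.

Let $e_t=Fs_t$. Lemma 4 gives $\|e_t\|_{L^2}\le CMe^{-\ell}\sqrt{\ell+d}$. By Lemma 1, the competitor is $\epsilon$-close when $B$ is large. From (9) we also get $\|e_t\|_{W^{2,2}}\le CM\mathcal L\sqrt d$.

For a vector field $u$, write $\mathcal Du=\operatorname{div}u+u\cdot s_t$. We use two standard Gaussian inequalities, which follow by whitening and expanding in Hermite polynomials [Nua06, Chapter 1]:

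$$\|\nabla u\|_{L^2}^2\le C\|u\|_{L^2}\|u\|_{W^{2,2}},\qquad\|\mathcal Du\|_{W^{1,2}}\le C\|u\|_{W^{2,2}}.$$

Their constants do not depend on $d$. The first inequality gives $\|e_t\|_{W^{1,2}}\le CM\mathcal L$. Applying $\mathcal D$ row by row, we have

$$b'-b_t=\operatorname{div}F-J_ts_t=\mathcal D(F-J_t)-e_t.$$

The second inequality and (9) now give $\|b'-b_t\|_{W^{1,2}}\le CM\mathcal L$. ∎

As in [GJR+26], edges are read from the drift and thresholded. For $i\ne j$, call $j\to i$ a *$\theta$-strong edge* of an SDE if $|\partial_jb_i(X_t)|\ge\theta$ with probability at least $1/2$, where $t$ is uniform on $[0,T]$. For a linear SDE, this means that $|A_{ij}|\ge\theta$.

**Corollary 2.** *Assume (G), let $n\ge d$, and put $\mathcal W=C\log^2d\,(\log^3n+\log^6d)$.*

*a. For every ordering $\prec$ of the variables, there is a $1/(50n)$-close competitor with $H'=H$ such that, for all $t\in[0,T]$,*

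$$\sum_{i\prec j}\mathbb E_t|\partial_jb'_i|^2\le\mathcal W.$$

*At most $4\mathcal W/\theta^2$ of its $\theta$-strong edges point against the ordering.*

*b. Suppose that $A$ has $E$ $\theta$-strong edges. Under the truth or under one such competitor, every estimator using $n$ cells misclassifies at least $E/4-2\mathcal W/\theta^2$ edges, with probability at least $0.45$.*

*Proof.* Relabel the variables so that $\prec$ is the usual order. Let $\Sigma_t=L_tL_t^\top$ be the Cholesky factorization. Let $\mathcal T$ keep the strictly lower triangle of a matrix and half of its diagonal. For symmetric $Z$, the equation $B\Sigma_t+\Sigma_tB^\top=Z$ has the unique lower triangular solution

$$B=L_t\,\mathcal T\big(L_t^{-1}ZL_t^{-\top}\big)L_t^{-1}.$$

It satisfies $|B|\le C|Z|$. Since $\mathcal T$ has norm $O(\log d)$ with respect to the operator norm [KP70], it also satisfies $\|B\|\le C\log d\,\|Z\|$.

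Let $B_t$ be the solution for $Z=A\Sigma_t+\Sigma_tA^\top$. Then $J_t=(A-B_t)\Sigma_t$ is skew-symmetric, and $\nabla b_t=B_t$. The difference $B_t-B_{t'}$ is the solution at time $t$ for

$$Z=(A-B_{t'})(\Sigma_t-\Sigma_{t'})+(\Sigma_t-\Sigma_{t'})(A-B_{t'})^\top.$$

So Theorem 2 applies with $M=C\log d$ and $\epsilon=\min(1/(50n),1/M)$. This proves the displayed bound.

The marginals of the two SDEs are within total variation distance $1/4$. Hence each strong edge of the competitor that points against $\prec$ contributes at least $\theta^2/4$ to the time average of the sum. This proves claim a.

For claim b, at least $E/2$ true edges point against either the usual order or its reverse. For that order, the two graphs differ in at least $E/2-4\mathcal W/\theta^2$ edges. The laws of the data are within total variation distance $0.1$, and the claim follows. ∎

Thus a network with order $d$ edges of constant strength cannot be recovered unless $\log n$ is at least of order $d^{1/3}/\log^{2/3}d$. This holds even if the true system is sparse and linear and its diffusion is known, as long as weak nonlinear interactions cannot be ruled out.

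## 5 The most informative initial distributions

We now show that Theorem 1 has the right dependence on $d$ and $K$. The idea is to let a fast coordinate carry many waves, each perturbing a different variable at a different temporal frequency. One population then does the work of about $\sqrt{d\log(1/\epsilon)}$ separate perturbation experiments.

**Proposition 2.** *Let $T=1$ and $N'\ge1$. There are constants $\Lambda,C,d_0$, depending only on $N'$, with the following property. For all $d\ge d_0$ and $1\le K\le d$, there are an affine SDE and $K$ populations, satisfying (A1) and (A2), such that*

$$|\Omega'_{jk}-\Omega_{jk}|\le d^{-3}\qquad(j,k\le d-2)$$

*for every $\epsilon$-close competitor with $H'=H$, $b'-b$ Lipschitz, $|b'-b|\le d^{N'}$, and $\epsilon\le d^{-C}e^{-Cd/K^2}$.*

*Proof.* Write $x=(y,z)\in\mathbb R^{d-2}\times\mathbb R^2$. Take $H=I$ and $b(y,z)=(-y/2,\sqrt d\,e_1)$. Let $a=d^{2N'+10}$, and put $\rho(y,z)=(2a)^{-2}\gamma(y)$, where $\gamma$ is the standard Gaussian density.

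Split the indices of $y$ into $K$ groups of size at most $R=\lceil d/K\rceil$, one for each population. Within each group, assign distinct frequencies $\omega_k\in\{4\pi,8\pi,\dots,4\pi R\}$. Choose $\xi_k\in\mathbb R^2$ of length $4\pi R/\sqrt d$, with first component $\omega_k/\sqrt d$. Then $U_k=e^{i\xi_k\cdot z}y_k$ satisfies

$$L^*(\rho U_k)=-(\lambda+i\omega_k)\rho U_k,\qquad\lambda=\tfrac12(1+|\xi_k|^2)\le C(1+d/K^2),$$

where $\lambda$ does not depend on $k$. With sums taken over its own group, a population starts at time $-1$ from the probability density

$$\mathbf 1_{[-a,a]^2}(z)\,\rho\,\Big(1+d^{-2}\sum_k\cos(\xi_k\cdot z)\,y_k\mathbf 1_{|y_k|\le d}\Big).$$

Assumptions (A1) and (A2) hold for large $\Lambda$. Without the indicators, the solution would be exactly $\rho u_t$, where

$$u_t=1+d^{-2}\sum_k\operatorname{Re}\big(e^{-(\lambda+i\omega_k)(t+1)}U_k\big).$$

Gaussian tail bounds show that $p_t$ differs from $\rho u_t$ by at most $Ce^{-cd^2}$ in $L^1$ on the region $\mathcal R=\{\|z\|_\infty\le a-2d\}$.

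Put $v=b'-b$. Consider test functions $\Phi$ supported in $\mathcal R$ whose derivatives up to order two are bounded by $d^C(1+|y|)^C$. They satisfy

$$\frac d{dt}(\mathbb E'_t-\mathbb E_t)\Phi=(\mathbb E'_t-\mathbb E_t)(L'\Phi)+\mathbb E_t[v\cdot\nabla\Phi].$$

Multiply by a function $\alpha(t)$, integrate by parts in time, and use (H). This gives

$$\Big|\int_0^1\alpha(t)\int(v\cdot\nabla\Phi)\,u_t\,\rho\,dx\,dt\Big|\le d^C\|\alpha\|_{C^1}\big(\sqrt\epsilon+e^{-cd^2}\big).$$

The choice $\alpha=e^{\lambda t}$ isolates the constant term of $u_t$. The choice $\alpha=\frac d{dt}\big(e^{(\lambda+i\omega_k)t}\sin^2\pi t\big)$ isolates the term in $U_k$, because it has mean zero and all frequencies are multiples of $4\pi$. Hence, for every $k$,

$$\Big|\int(v\cdot\nabla\Phi)\,\rho\Big|+\Big|\int U_k\,(v\cdot\nabla\Phi)\,\rho\Big|\le\vartheta:=d^Ce^{C\lambda}\big(\sqrt\epsilon+e^{-cd^2}\big).$$

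Apply the first bound to $U_k\Phi$ and subtract the second. We obtain $|\int\Phi\,(v\cdot\nabla U_k)\rho|\le2\vartheta$.

Now take $\Phi=\psi(z)\,y_j\,\bar u\,e^{-i\xi_k\cdot z}$. Here $\bar u$ is the average of $u_t$ over times and populations, and $0\le\psi\le1$ is a smooth cutoff supported in $\mathcal R$ and equal to $1$ for $\|z\|_\infty\le a-3d$. Then

$$\Phi\,(v\cdot\nabla U_k)=\psi\,y_j\,\bar u\,\big(v_k+i\,y_k\,\xi_k\cdot v_z\big).$$

Taking real parts gives $|\bar{\mathbb E}[\psi y_jv_k]|\le3\vartheta$. The event $\psi\ne1$ has probability at most $Cd/a$, so it contributes at most $Cd^{N'}\sqrt{d/a}\le Cd^{-4}$ to $\bar{\mathbb E}[y_jv_k]$. Finally, (H) gives

$$\Omega'_{kj}-\Omega_{kj}=\tfrac12\bar{\mathbb E}[v_ky_j-v_jy_k]+O(d^C\sqrt\epsilon).$$

The claim follows for $\epsilon$ as stated and $d$ large. ∎

With $N'=N+1$, the proposition applies to the competitors in Theorem 1 that have $H'=H$. So for $K\le c\sqrt{d/\log d}$, the best design separates them from the truth by exactly $\exp(-\Theta(d/K^2))$, if they change the circulation among the variables substantially. This is a statement about the distance between marginals. We do not construct an estimator with matching sample size.

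## 6 Conclusions

Generic identifiability of nonlinear SDEs from snapshots rests, in high dimension, on exponentially small features of the marginals. Under (A1) and (A2), neither denser time points nor better initial distributions change this, unless there are at least about $\sqrt{d/\log n}$ populations. Under (G), the same phenomenon makes every causal ordering compatible with the data. Conclusions about circulation or causal direction from a few high-dimensional time courses must therefore draw on structural assumptions or on further measurements.

Our results have limitations. The competitors may depend on all coordinates, so the bounds do not apply when the drift is known to be exactly sparse or parametric. In Theorem 1, the competitors are smooth but need not satisfy (A1), and the exponent $N$ is large. That theorem also uses the unit of time before the first observation. Theorem 2 gives nearly linear competitors, but only for Gaussian marginals, and we do not know whether its exponent $1/3$ is optimal. Extending Theorem 2 to nonlinear systems is a natural next step.

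## References

[DS14] A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

[GJL+26] V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger, and E. Robeva. Gradient-flow SDEs have unique transient population dynamics. *AISTATS*, 2026. arXiv:2505.21770.

[GJR+26] V. Guan, J. Janssen, H. Rahmani, A. Warren, S. Zhang, E. Robeva, and G. Schiebinger. Identifying drift, diffusion, and causal structure from temporal snapshots. *Journal of Machine Learning Research*, 27, 2026. arXiv:2410.22729.

[HGJ16] T. Hashimoto, D. Gifford, and T. Jaakkola. Learning population-level diffusions with generative RNNs. *ICML*, 2016.

[KM22] Z. Kelley and R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. *CCC*, 2022.

[KP70] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

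[LP95] V. Liskevich and M. Perelmuter. Analyticity of submarkovian semigroups. *Proceedings of the AMS*, 123, 1995.

[LZKS24] H. Lavenant, S. Zhang, Y.-H. Kim, and G. Schiebinger. Toward a mathematical theory of trajectory inference. *Annals of Applied Probability*, 34, 2024.

[MCF15] Y.-A. Ma, T. Chen, and E. Fox. A complete recipe for stochastic gradient MCMC. *NeurIPS*, 2015.

[NM26] N. D. Nguyen and V. Malysheva. Beyond gradient flow: Identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.

[Nua06] D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, second edition, 2006.

[Tre13] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[Tre16] D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electronic Journal of Probability*, 21, 2016.

[Wan14] F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. *Annals of Probability*, 42, 2014.

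[WSO19] M. Woods, R. Silva, and J. Oppenheim. Autonomous quantum machines and finite-sized clocks. *Annales Henri Poincaré*, 20, 2019.

[WWT+18] C. Weinreb, S. Wolock, B. Tusi, M. Socolovsky, and A. Klein. Fundamental limits on dynamic inference from single-cell snapshots. *PNAS*, 115, 2018.

[YL26] P. Yu and Q. Li. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.

## A Appendix

### A.1 Spatial regularity

**Lemma 2.** *Assume (A1). Let $q$ be a probability measure, and let $p=P_h^*q$.*

*a. We have $\int|\nabla\log p|^4p\le Cd^2$. In particular, $\|\nabla p\|_1\le C\sqrt d$.*

*b. The density $p$ extends holomorphically to $\{|\operatorname{Im}x|<c/\sqrt d\}$, where $|\nabla p|\le e^{Cd^2}$.*

*Proof.* We may take $H=I$. Let $X$ solve (1) on $[0,h]$, starting from $q$. For $e\in\mathbb C^d$ with $|e|<1/\Lambda$, put

$$u_s=b(X_s-se/h)-b(X_s)+e/h,\qquad R_e=\exp\Big(\int_0^hu_s\cdot dW_s-\tfrac12\int_0^hu_s\cdot u_s\,ds\Big).$$

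Since $|u_s|\le C|e|$ and $u_s$ is holomorphic in $e$, the map $e\mapsto R_e$ is holomorphic and bounded by $C$ in $L^1$. For real $e$, Girsanov's theorem applied to $X_s+se/h$ gives

$$p(y-e)=p(y)\,\mathbb E[R_e\mid X_h=y]. \tag{10}$$

Differentiating at $e=0$, we obtain

$$-\nabla\log p(X_h)=\mathbb E\Big[\frac1h\int_0^h\big(I-s\nabla b(X_s)\big)^\top dW_s\;\Big|\;X_h\Big].$$

Claim a follows from the Burkholder–Davis–Gundy inequality.

By (10), the map $e\mapsto p(\cdot-e)$ extends to a holomorphic function with values in $L^1(\mathbb R^d)$, bounded by $C$. Cauchy's estimate on the polydisc of radius $r_1=1/(2\Lambda\sqrt d)$ gives $\|\partial^\nu p\|_1\le C\nu!\,r_1^{-|\nu|}$ for every multi-index $\nu$. Since $\|f\|_\infty\le\|\partial_1\cdots\partial_df\|_1$, it follows that

$$\|\partial^\nu p\|_\infty\le Cr_1^{-d}\,\nu!\,(2/r_1)^{|\nu|}.$$

So the Taylor series at any real point converges on the polydisc of radius $r_1/4$, where it is bounded by $C(2/r_1)^d$. A further Cauchy estimate proves claim b. ∎

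### A.2 A polynomially bounded cutoff

The matrix $\Pi_0$ in Theorem 1 can vary exponentially fast near points where $S$ almost drops rank. The next lemma shows that such points are rare.

**Lemma 3.** *Assume (A1) and (A2), and let $\mathcal B$ be as in the proof of Theorem 1. Let $S$ be a real matrix field with $d$ rows and at most $d$ columns. Suppose that $S$ extends holomorphically to $\{|\operatorname{Im}x|<c/\sqrt d\}$, with entries bounded by $e^{Cd^2}$. Put $\Pi_0=(I+SS^\top)^{-1}$.*

*Then there is a smooth function $0\le\chi\le1$, supported within distance $1$ of $\mathcal B$, with $p_t(\chi\ne1)\le1/d$ for all times and populations. The first two derivatives of $\chi\Pi_0$ are bounded by $Cd^{N_0}$, with $N_0$ absolute.*

*Proof.* We begin with an inequality for polynomials. Let $\Psi$ be a real vector-valued polynomial of degree at most $D$, and consider a cube of side $\sigma$. We claim that

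$$\text{the fraction of the cube on which }|\partial_i\Psi|>\lambda|\Psi|\text{ is at most }4D^2/(\lambda\sigma). \tag{11}$$

For a scalar polynomial $f$ on a line, $|f'|>\lambda|f|$ forces the point to lie within $D/\lambda$ of a complex root. This set has length at most $2D^2/\lambda$. In general, let $f$ be the inner product of $\Psi$ with a standard Gaussian vector. Where $|\partial_i\Psi|>\lambda|\Psi|$, the centered Gaussian variables $\partial_if\pm\lambda f$ are positively correlated. So $|\partial_if|>\lambda|f|$ there with probability at least $1/2$, and Fubini's theorem gives (11).

Now let $g=\det(I+SS^\top)$ and $\Phi=(g,g\Pi_0)$. This map is holomorphic and bounded by $e^{Cd^3}$ on the tube. At real points, $1\le g\le|\Phi|\le\sqrt{d+1}\,g$. Set

$$\sigma=cd^{-2},\qquad D=\lceil Cd^3\rceil,\qquad\lambda=16d^2D^3/\sigma,\qquad\delta=1/(16\lambda d).$$

Call a real point $x$ *good* if $|\Phi(x+\zeta)-\Phi(x)|\le g(x)/2$ for all complex $|\zeta|\le\delta$.

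Fix a cube of side $\sigma$, and let $\Psi$ be the Taylor polynomial of $\Phi$ of degree $D$ at its center. Then $|\Phi-\Psi|\le1/8$ on the complex $\delta$-neighborhood of the cube. Apply (11) to $\nabla^j\Psi$ for all $j<D$ and all $i$. Outside a fraction $1/(4d)$ of the cube, we get $|\nabla^j\Psi|\le(\lambda\sqrt d)^j|\Psi|$ for every $j$. At such a point,

$$|\Psi(x+\zeta)-\Psi(x)|\le\big(e^{\lambda\sqrt d\,\delta}-1\big)\,2\sqrt d\,g(x)\le g(x)/4,$$

so the point is good.

By Lemma 2(a), translating $p_t$ by a vector in $[0,\sigma]^d$ changes it by at most $Cd\sigma\le1/(4d)$ in $L^1$. Averaging over these translations shows that the points that are not good have $p_t$-measure at most $1/(2d)$.

On the complex $\delta$-ball around a good point $x$, we have $|g|\ge g(x)/2$, and hence $|\Pi_0|\le5\sqrt d$. By Cauchy's estimate, the partial derivatives of $\Pi_0$ up to order two are at most $C\sqrt d/\delta^2$ within distance $\delta/2$ of $x$.

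Take the indicator of the $\delta/4$-neighborhood of the good points in $\mathcal B$. Let $\chi$ be its convolution with a product mollifier supported in a cube of half-side $\delta/(8\sqrt d)$. Then $\chi=1$ at those points, and $\chi$ is supported within $\delta/2$ of them. Its partial derivatives up to order two are at most $Cd/\delta^2$. Since $\delta\ge cd^{-14}$, the lemma follows. ∎

### A.3 Annihilating Gaussian scores

**Lemma 4.** *Assume (G), and let $\ell\ge\max(1,\log d)$. There is a smooth field $0\preceq\Pi\preceq I$, with bounded gradient, such that for all $x$ and all $t\in[0,T]$,*

$$\operatorname{rank}(I-\Pi)\le C\ell^3,\qquad|\Pi s_t|\le Ce^{-\ell}\big(\sqrt\ell+|x|\big),\qquad\|\nabla\Pi\|_{L^8(p_t)}^2+\|\nabla^2\Pi\|_{L^4(p_t)}\le C\ell.$$

*Proof.* Put $\delta=e^{-\ell}$. The functions $\Sigma_t$ and $m_t$ are entire in $t$, and $\|\Sigma_t^{-1}\|\le C$ on a complex neighborhood of $[0,T]$ of fixed size. By (4), there are $R\le C\ell$ matrices $M_k$, with $\|M_k\|\le C$, and vectors $u_k$ such that

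$$\Big|s_t(x)-\sum_{k<R}\tau_k(t)(M_kx+u_k)\Big|\le\delta(1+|x|). \tag{12}$$

*Step 1: Regularization.* For $a\in\mathbb R^R$, write $M_a=\sum_ka_kM_k$. For an orthogonal projection $P$, define $\Gamma$ by

$$a^\top\Gamma a=|PM_a|^2+\delta^2|a|^2.$$

Let $\kappa=1/(B_1\ell)$, with $B_1$ a large constant. Start with the projection $P$ onto the orthogonal complement of the $u_k$. Whenever some $a$ and some unit vector $e$ in the range of $P$ satisfy $|M_a^\top e|^2>\kappa\,a^\top\Gamma a$, replace $P$ by $P-ee^\top$.

Each replacement decreases $\Gamma$ and multiplies $\det\Gamma$ by at most $1-\kappa$. Since $\delta^2I\preceq\Gamma\preceq CRd\,I$, the process stops after at most $C\ell^2/\kappa$ steps. At that point $\operatorname{rank}(I-P)\le C\ell^3$, and

$$\|PM_a\|^2\le\kappa\,a^\top\Gamma a\qquad\text{for all }a. \tag{13}$$

*Step 2: The field.* Let $S(x)$ have columns $PM_kx$, and put

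$$\Pi=P-S(S^\top S+\delta^2I)^{-1}S^\top.$$

Then $0\preceq\Pi\preceq P$ and $\|\Pi S\|\le\delta/2$. Together with (12), this proves the first two claims.

*Step 3: Derivatives.* Let

$$Y(x)=\begin{pmatrix}S(x)\\ \delta I\end{pmatrix}\Gamma^{-1/2},\qquad V=Y^\top Y.$$

Then $Y$ is affine in $x$, with $\sum_j|\partial_jY|^2\le R$. The matrix $P-\Pi$ is the upper left block of $\mathcal Q(Y)=Y(Y^\top Y)^{-1}Y^\top$.

The map $\mathcal Q$ is invariant under right multiplication by invertible matrices. At a matrix with orthonormal columns, its first two differentials are bounded in Frobenius norm by absolute constants. Applying this at $Y(x)V(x)^{-1/2}$ gives

$$|\nabla\Pi|^2+|\nabla^2\Pi|\le CR\,\|V^{-1}\|.$$

We always have $V\succeq\delta^2\Gamma^{-1}\succeq e^{-C\ell}I$, with $C$ independent of $B_1$. So $\nabla\Pi$ is bounded, and it remains to prove that $\mathbb E_t\|V^{-1}\|^4\le C$.

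Since $\Sigma_t\succeq cI$, we have $\bar V:=\mathbb E_tV\succeq cI$. Suppose that $a^\top\bar Va=1$. Then $|Y(X)a|$ has second moment $1$, and by (13) it is a $C\sqrt\kappa$-Lipschitz function of $X$. Gaussian concentration gives $|a^\top Va-1|\le1/4$, except with probability $2e^{-c/\kappa}$.

A union bound over a $1/4$-net of at most $9^R$ points gives $V\succeq\bar V/2$, except with probability $2\cdot9^Re^{-c/\kappa}$. Therefore

$$\mathbb E_t\|V^{-1}\|^4\le C+2\cdot9^Re^{C\ell-cB_1\ell},$$

which is bounded when $B_1$ is large. ∎

### A.4 Reading the time from the state

**Lemma 5.** *Under the assumptions of Theorem 2, there is a smooth field $\hat J$ whose values are convex combinations of the $J_t$, whose gradient grows at most linearly, and which satisfies*

$$\|\nabla^k(\hat J-J_t)\|_{L^8(p_t)}\le CM\log^{k+1}d\qquad(k=0,1,2,\ \ t\in[0,T]).$$

*Proof.* The explicit formulas for Gaussian integrals give

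$$\int\sqrt{p_tp_{t'}}\le e^{-c\Delta(t,t')^2},\qquad\text{and}\qquad\int p_t^2/p_{t'}\le C\quad\text{if }\Delta(t,t')\le c.$$

Since $\Delta(t,t')\le C\sqrt d\,|t-t'|$, there is a grid of at most $Cd$ times $t_j$ such that every $t$ is within $\Delta$-distance $c$ of some $t_i$. Put

$$w_j=\frac{p_{t_j}}{\sum_lp_{t_l}},\qquad\hat J=\sum_jw_jJ_{t_j}.$$

By the Cauchy–Schwarz inequality, it suffices to prove the bounds at a grid time $t_i$, with $L^{16}$ in place of $L^8$.

Write $\Delta_j=\Delta(t_i,t_j)$, $\sigma_j=s_{t_j}-s_{t_i}$ and $Z_j=\Delta_j+|\sigma_j|$. We have

$$\nabla w_j=w_j\Big(\sigma_j-\sum_lw_l\sigma_l\Big),\qquad|\nabla\sigma_j|\le C\Delta_j,\qquad|J_{t_j}-J_{t_i}|\le M\Delta_j.$$

In particular, $\nabla\hat J$ grows at most linearly. Differentiating again and using Hölder's inequality for the weights $w_j$ gives

$$|\nabla^k(\hat J-J_{t_i})|\le CM\sum_jw_j(1+Z_j)^{k+1}\qquad(k=0,1,2).$$

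By Jensen's inequality, it remains to show that $\mathbb E_{t_i}\sum_jw_jZ_j^q\le C\log^qd$ for $1\le q\le48$.

Under $p_{t_i}$, the vector $\sigma_j$ is Gaussian with $\mathbb E|\sigma_j|^2\le C\Delta_j^2$. Hence $Z_j$ has sub-Gaussian norm at most $C\Delta_j$. The indices with $\Delta_j\le C_2\sqrt{\log d}$ contribute at most the expected maximum of their $Z_j^q$, which is at most $C\log^qd$.

For the other indices, $w_j\le\sqrt{p_{t_j}/p_{t_i}}$ gives $\mathbb E_{t_i}w_j\le e^{-c\Delta_j^2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E_{t_i}[w_jZ_j^q]\le C\Delta_j^qe^{-c\Delta_j^2/2}\le C/d$$

when $C_2$ is large. Summing over the at most $Cd$ indices completes the proof. ∎
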